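# BAYESIAN CALCULUS FOR GAMMA PROCESSES WITH GENERAL LIKELIHOODS: A NECESSARY AND SUFFICIENT CONDITION

Claude

*Autonomous unpublished manuscript*

*SUMMARY.* James (2003) showed that a weighted gamma prior and a semiparametric multiplicative intensity likelihood give a posterior which is a mixture of weighted gamma laws. Each component arises by adding finitely many latent points to the shape measure and tilting exponentially. For finite random measures and bounded tilts, all likelihoods for which this conclusion holds are determined here. The likelihood must have a version that is lower semicontinuous in total variation and admits a monomial lower bound wherever it is positive. One formula gives the mixing law for every such likelihood. The same criterion holds for completely random measures with nonatomic base measure and for Dirichlet processes. For a continuous likelihood of the normalized measure, bounded away from zero and infinity, the number of latent points can be given a uniformly geometric tail exactly when the likelihood is uniformly analytic. An application is made to Cox models with nonlinear links, signed kernels and interval censoring.

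*AMS subject classifications.* Primary 62G05; secondary 62F15, 60G57.

*Key words and phrases.* Bernoulli factory, completely random measure, conjugacy, mixtures of Dirichlet processes, multiplicative intensity models, weighted gamma processes.

## 1. Introduction

This article determines which likelihoods lead, under a weighted gamma prior on a Polish space $\mathcal V$, to a posterior of the form found by James (2003). Write $\mu(g)=\int g\,d\mu$. The multiplicative intensity models of that paper have likelihood

$$L_0(\mu,\theta)=e^{-\mu(f_\theta)}\prod_{i=1}^N\mu(k_{i,\theta}), \tag{1}$$

where the kernels $k_{i,\theta}\ge0$ and the bounded exposure $f_\theta\geq0$ depend on the data. Several mixing measures are accommodated by taking a disjoint union of copies of $\mathcal V$. The main result there (Theorems 2 and 3, extending Lo and Weng (1989)) states that, given $\theta$ and latent points $v_1,\dots,v_n$, the posterior of $\mu$ is the weighted gamma law

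$$\mathcal G\Big(d\mu\,\Big|\,\alpha_\theta+\sum_{i=1}^n\delta_{v_i},\ \frac{\beta_\theta}{1+\beta_\theta f}\Big), \tag{2}$$

with $n=N$ and $f=f_\theta$. It also gives the law of $\theta$ and the latent points.

Later work on (1) has mainly enlarged the class of priors. James (2005) treats completely random measures, and Ho (2006) simplifies the resulting formulae for monotone hazards. Hierarchical priors are treated by Camerlenghi, Lijoi and Prünster (2021) and Del Sole, Lijoi and Prünster (2026). Other likelihoods have been handled one family at a time [see James, Lijoi and Prünster (2009), Antoniano-Villalobos and Walker (2013) and Broderick, Wilson and Jordan (2018)]. Dalal and Hall (1980) use mixtures of Dirichlet processes to approximate general laws. We know of no earlier description of the likelihoods for which the representation is exact.

The algebraic form of (1) turns out to be unnecessary. Let $\|\cdot\|$ be the total variation norm, and allow $n$ and $f$ to be random. Theorem 2 shows that the posterior is a mixture of the laws (2) if and only if the likelihood has a version $L$ with two properties. First, $L$ is lower semicontinuous for $\|\cdot\|$. Second, whenever $L(\mu)>0$ there is a bound $L(\nu)\ge\varepsilon e^{-b\|\nu\|}\prod_i\nu\{v_i\}$, valid for all $\nu$, in which the $v_i$ are atoms of $\mu$. No continuity in the locations of the atoms is required.

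The closest mathematical precedents concern Bernoulli factories. Keane and O'Brien (1994) characterize the functions of a coin probability that can be simulated, by continuity and polynomial bounds at the boundary. Paes Leme and Schneider (2023) treat finitely many coins, and Nacu and Peres (2005) relate geometric tails to analyticity for one coin. Series of nonnegative monomials come from this literature, as does the use of estimators that are monotone under subsampling [see also Łatuszyński, Kosmidis, Papaspiliopoulos and Roberts (2011)]. For finite $\mathcal V$ our criteria are close relatives of those results.

For uncountable $\mathcal V$, the space of discrete measures is neither locally compact nor separable in total variation, and two further devices are used. One is an infimum formula built from the chi-square divergence. The other is a bound on Bernstein coefficients that does not depend on the dimension.

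The paper is organized as follows. Section 2 recalls the gamma calculus, and section 3 proves the expansion theorem. Section 4 gives the posterior characterization for gamma and Dirichlet priors. Section 5 treats partitions and completely random measures. Section 6 studies the number of latent points, and section 7 returns to the following example.

1.1 *A Cox model with a link function.* Let subject $i$, with covariates $\mathbf Z_i$, have hazard rate and survival function

$$\lambda_i(x)=e^{\eta^t\mathbf Z_i}\,\phi\Big(\int k(x,v)\mu(dv)\Big),\qquad \bar F_i(x)=\exp\Big\{-\int_0^x\lambda_i\Big\}. \tag{3}$$

The link $\phi$ is positive, so $k$ may take both signs and an atom of $\mu$ may lower the hazard. Under noninformative censoring the likelihood is a product of factors

$$\lambda_i(T_i)\bar F_i(T_i),\qquad \bar F_i(T_i),\qquad \bar F_i(A_i)-\bar F_i(B_i), \tag{4}$$

for exact, right censored and interval censored times respectively, where $A_i<B_i<\infty$. In general none of these has the form (1). It will be seen that the posterior is nevertheless a mixture of the laws (2) for bounded $k$ and links such as $\phi(z)=\log(1+e^z)$, and that this can fail for $\phi(z)=e^z$.

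## 2. Weighted Gamma Measures and Conjugate Mixtures

Let $\mathcal M$ be the set of finite, purely atomic measures on $\mathcal V$. It is a Borel subset of the Polish space of finite measures under weak convergence, and measurability refers to this structure. Put $\mathcal V^*=\bigcup_{n\ge0}\mathcal V^n$, with generic element $\mathbf v=(v_1,\dots,v_n)$. Empty products equal one.

The parameter $\theta$ has prior $\pi$ on a Polish space $\Theta$. Given $\theta$, the measure $\mu$ has the law $\mathcal G(d\mu|\alpha_\theta,\beta_\theta)$ with Laplace functional

$$E_\theta(f)=\exp\Big\{-\int\log(1+\beta_\theta f)\,d\alpha_\theta\Big\}.$$

Here $\alpha_\theta$ is finite on bounded sets, $\beta_\theta$ is positive and $\alpha_\theta$-integrable, and both depend measurably on $\theta$. Thus $\mu\in\mathcal M$ almost surely. For bounded Borel $f\ge0$, denote the law (2) by $Q_{\theta,\mathbf v,f}$, and set

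$$D(\theta,\mathbf v,f)=E_\theta(f)\prod_{i=1}^n\frac{\beta_\theta(v_i)}{1+\beta_\theta(v_i)f(v_i)},\qquad m_\theta(d\mathbf v)=\prod_{i=1}^n\Big(\alpha_\theta+\sum_{l<i}\delta_{v_l}\Big)(dv_i).$$

Note that $0<D<\infty$, and that under $Q_{\theta,\mathbf v,f}$ every $v_i$ is almost surely an atom of $\mu$.

LEMMA 1 (James, 2003). *With $\Gamma_{\theta,\mathbf v}=D(\theta,\mathbf v,0)Q_{\theta,\mathbf v,0}$,*

$$\mu^n(d\mathbf v)\,\mathcal G(d\mu|\alpha_\theta,\beta_\theta)=\Gamma_{\theta,\mathbf v}(d\mu)\,m_\theta(d\mathbf v), \tag{5}$$

$$e^{-\mu(f)}\,\Gamma_{\theta,\mathbf v}(d\mu)=D(\theta,\mathbf v,f)\,Q_{\theta,\mathbf v,f}(d\mu). \tag{6}$$

Identity (5) is Theorem 1 of that paper with $f=0$, and (6) combines its Lemma 1 and Remark 3. Comparing Laplace functionals shows that $f$ need not have bounded support.

An *exposure family* is a family $(f_u)_{u\in U}$ of bounded nonnegative functions, indexed by a Polish space, with $f_u(v)$ jointly Borel. The bound may depend on $u$.

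DEFINITION 1. A law of $(\theta,\mu)$ is a *conjugate mixture* if it is the marginal of $\Lambda(d\theta,d\mathbf v,du)\,Q_{\theta,\mathbf v,f_u}(d\mu)$ for some exposure family and some probability $\Lambda$ on $\Theta\times\mathcal V^*\times U$.

DEFINITION 2. A function $L:\mathcal M\to[0,\infty]$ is *admissible* if the following conditions hold.

(A1) $L$ is lower semicontinuous in total variation.

(A2) For each $\mu$ with $L(\mu)>0$ there are $\varepsilon>0$, $b\geq0$, $n\ge0$ and atoms $v_1,\dots,v_n$ of $\mu$, repetitions allowed, such that

$$L(\nu)\ge\varepsilon e^{-b\|\nu\|}\prod_{i=1}^n\nu\{v_i\}\qquad\text{for all }\nu\in\mathcal M.$$

The likelihood (1) is admissible, by Fatou's lemma and the inequality $\nu(k)\ge k(v)\nu\{v\}$. So is every continuous $L$ with $L(\nu)\geq\varepsilon e^{-b\|\nu\|}$.

## 3. Positive Expansions on General Polish Spaces

An *expansion* of $L$ is an identity, valid for every $\mu\in\mathcal M$,

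$$L(\mu)=\sum_{n\ge0}\int_{\mathcal V^n}\int_U e^{-\mu(f_u)}\,\kappa(\mathbf v,du)\,\mu^n(d\mathbf v), \tag{7}$$

where $(f_u)$ is an exposure family and each $\kappa(\mathbf v,\cdot)$ is a nonnegative measure. The integrals over $\mathcal V^n$ are countable sums, so measurability in $\mathbf v$ is not needed in this section.

We now construct coefficients for an arbitrary $L:\mathcal M\to[0,\infty]$. For integers $e\ge0$ and $1\le s<t/2$, and for $y>0$, put

$$h_{s,t}(e,y)=\sum_{0\le j\le e/2}\frac{e!}{j!\,(e-2j)!}\Big(\frac{s}{t^2y}\Big)^j\Big(1-\frac{2s}t\Big)^{e-2j}.$$

Then $h_{s,t}(0,y)=1$, and multiplying two exponential series gives

$$\exp(-tx)\sum_{e\ge0}\frac{(tx)^e}{e!}h_{s,t}(e,y)=\exp\Big(\frac{sx^2}{y}-2sx\Big). \tag{8}$$

For a finite counting measure $\xi$, a measure $\nu\in\mathcal M$ with $\xi\ll\nu$, and an integer $t\ge3$, define

$$\psi_t(\xi,\nu)=\sum_{1\le s<t/2}\frac{e^{s\|\nu\|}}{s(s+1)}\prod_{v:\,\xi\{v\}>0}h_{s,t}(\xi\{v\},\nu\{v\}),$$

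$$c_t(\xi)=\inf_{\nu\in\mathcal M:\ \xi\ll\nu}L(\nu)\,\psi_t(\xi,\nu). \tag{9}$$

Set $c_2=0$. Let $S_tc(\xi)$ be the expectation of $c(\xi')$, where $\xi'$ retains each point of $\xi$, counted with multiplicity, independently with probability $(t-1)/t$. Finally put

$$d_t=c_t-S_tc_{t-1}, \tag{10}$$

with $d_t=\infty$ where $c_t=\infty$. We write $d_t(\mathbf v)$ for $d_t(\sum_i\delta_{v_i})$.

For fixed $\mu$, take a Poisson process on $\mathcal V\times(0,\infty)$ with intensity $\mu\times$ Lebesgue measure, and let $\xi_t$ count the locations of its points up to time $t$. Given $\xi_t$, the measure $\xi_{t-1}$ is the thinning just described.

LEMMA 2. *For every $L$ and $t\ge3$, one has $d_t\ge0$ and $\mathbb E\,c_t(\xi_t)\le L(\mu)$.*

PROOF. Let $s<(t-1)/2$, and let $B_e$ be binomial with parameters $e$ and $(t-1)/t$. By (8), the two functions

$$e\mapsto \mathbb E\,h_{s,t-1}(B_e,y)\qquad\text{and}\qquad e\mapsto h_{s,t}(e,y)$$

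have the same finite mean under every Poisson law. Comparing power series coefficients shows that they are equal.

Distinct locations are thinned independently, and $\psi_t$ contains every index $s$ that occurs in $\psi_{t-1}$. Hence, for $\xi\ll\nu$ and $t\geq4$,

$$S_tc_{t-1}(\xi)\le L(\nu)\,[S_t\psi_{t-1}(\cdot,\nu)](\xi)\le L(\nu)\psi_t(\xi,\nu).$$

Taking the infimum over $\nu$ gives $d_t\ge0$. Also $d_3=c_3\geq0$.

For the second assertion take $\nu=\mu$ in (9). Applying (8) with $x=y=\mu\{v\}$ at each atom gives

$$\mathbb E\,\psi_t(\xi_t,\mu)=\sum_{1\le s<t/2}\frac1{s(s+1)}\le1. \qquad\square$$

The next lemma contains the main step. Its idea is that, by (8), $\psi_t$ estimates partial sums of $\sum_s e^{s\chi^2(\mu,\nu)}/(s(s+1))$, where $\chi^2$ is the chi-square divergence. This series equals one at $\nu=\mu$ and diverges elsewhere.

LEMMA 3. *If $L$ is admissible, then $\liminf_t c_t(\xi_t)\ge L(\mu)$ almost surely.*

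PROOF. Assume $L(\mu)>0$. Fix a realization for which $\|\xi_t\|/t\to\|\mu\|$ and $\xi_t\{v\}/t\to\mu\{v\}$ at every atom of $\mu$.

Fix integers $s,J\geq1$ and a finite set $A$ of atoms of $\mu$. In $h_{s,t}$ keep the terms $j\le J$ when $v\in A$, and the term $j=0$ otherwise. Since $(1-2s/t)^{e-2j}\ge(1-2s/t)^e$,

$$e^{s\|\nu\|}\prod_v h_{s,t}(\xi_t\{v\},\nu\{v\})\ge(1-o(1))\,e^{s\|\nu\|-2s\|\mu\|}\prod_{v\in A}\sum_{j=0}^J\frac1{j!}\Big(\frac{s\mu\{v\}^2}{\nu\{v\}}\Big)^j. \tag{11}$$

The $o(1)$ comes from finitely many coefficients that do not involve $\nu$. It is therefore uniform over all $\nu$ with $\xi_t\ll\nu$.

Suppose the conclusion fails. Along a subsequence there are then measures $\nu_t$, with $\xi_t\ll\nu_t$, and a finite $\ell<L(\mu)$ such that

$$L(\nu_t)\,\psi_t(\xi_t,\nu_t)\le\ell. \tag{12}$$

Take $\varepsilon,b,v_1,\dots,v_n$ from (A2). Let $A_0$ be the set of the $v_i$, and let $e_v$ be the multiplicity of $v$. Apply (11) with $A=A_0$, $s\ge b+1$ and $J=n+1$, keeping the terms $j=e_v$ and $j=e_v+1$. For some $c>0$ and all large $t$ this gives

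$$\ell\ge c\,e^{\|\nu_t\|}\prod_{v\in A_0}\Big(1+\frac1{\nu_t\{v\}}\Big).$$

Thus $\|\nu_t\|$ is bounded, and $\nu_t\{v\}$ is bounded away from zero for $v\in A_0$. By (A2), $L(\nu_t)$ is bounded away from zero. By (12), $\psi_t(\xi_t,\nu_t)$ is bounded.

Pass to a further subsequence along which $\|\nu_t\|\to a$ and $\nu_t\{v\}\to y_v$ at every atom $v$ of $\mu$. Then $\sum_vy_v\le a$. Put

$$\Delta=a-2\|\mu\|+\sum_v\frac{\mu\{v\}^2}{y_v}=\Big(a-\sum_vy_v\Big)+\sum_v\frac{(\mu\{v\}-y_v)^2}{y_v}\in[0,\infty].$$

In (11) let $t\to\infty$, then let $J\to\infty$, and then let $A$ increase to the set of all atoms. Fatou's lemma in $s$ yields

$$\liminf_t\psi_t(\xi_t,\nu_t)\ge\sum_{s\ge1}\frac{e^{s\Delta}}{s(s+1)}.$$

The left side is finite, so $\Delta=0$ and the right side equals one. Hence $y_v=\mu\{v\}$ and $a=\|\mu\|$. By dominated convergence,

$$\|\nu_t-\mu\|=\|\nu_t\|-\|\mu\|+2\sum_v(\mu\{v\}-\nu_t\{v\})^+\to0.$$

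Now (A1) gives $\liminf_t L(\nu_t)\psi_t(\xi_t,\nu_t)\ge L(\mu)$, contradicting (12). □

THEOREM 1. *A function $L:\mathcal M\to[0,\infty]$ has an expansion if and only if it is admissible. In that case, for every $\mu\in\mathcal M$,*

$$L(\mu)=\sum_{t\ge3}\sum_{n\ge0}\frac{t^n}{n!}\,e^{-t\|\mu\|}\int_{\mathcal V^n}d_t(\mathbf v)\,\mu^n(d\mathbf v), \tag{13}$$

*with the nonnegative coefficients (10).*

PROOF. Let $L$ be admissible. Lemmas 2 and 3 and Fatou's lemma give $\mathbb E\,c_t(\xi_t)\to L(\mu)$. By (10),

$$\mathbb E\,c_t(\xi_t)=\mathbb E\,c_{t-1}(\xi_{t-1})+\mathbb E\,d_t(\xi_t).$$

Hence $L(\mu)=\sum_t\mathbb E\,d_t(\xi_t)$, which is (13).

Conversely, assume (7). Each function $\mu\mapsto e^{-\mu(f_u)}\prod_i\mu\{v_i\}$ is continuous in total variation, so Fatou's lemma gives (A1). If $L(\mu)>0$, there is a vector $\mathbf v$ of atoms of $\mu$ with $\kappa(\mathbf v,U)>0$. For some integer $b$ and some $\varepsilon>0$, the set $\{u:\sup f_u\le b\}$ has outer $\kappa(\mathbf v,\cdot)$-measure at least $\varepsilon$. Keeping only the term $\mathbf v$ in (7) gives (A2). □

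REMARK 1. The formula (9) is monotone in $L$. By Lemma 2 and Theorem 1, for arbitrary $L$ the right side of (13) is therefore the largest admissible function below $L$.

## 4. Semiparametric Posterior Distributions

4.1 *Weighted gamma priors.* Fix the data, and let $L(\mu,\theta)$ be a Borel likelihood with positive, finite prior mean. A *version* of $L$ is a Borel function equal to $L$ almost everywhere under the joint prior. The main result is the following.

THEOREM 2. *The posterior of $(\theta,\mu)$ is a conjugate mixture if and only if $L$ has a version that is admissible in $\mu$ for every $\theta$. In that case, let $d_t(\mathbf v,\theta)$ be the coefficients (10) of this version. The posterior is generated as follows.*

(i) *Draw $\theta$, an integer $t\ge3$ and $\mathbf v\in\mathcal V^*$ from the law proportional to*

$$\frac{t^n}{n!}\,d_t(\mathbf v,\theta)\,D(\theta,\mathbf v,t)\,m_\theta(d\mathbf v)\,\pi(d\theta). \tag{14}$$

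(ii) *Draw $\mu$ from $Q_{\theta,\mathbf v,t}=\mathcal G\big(\cdot\,|\,\alpha_\theta+\sum_i\delta_{v_i},\ \beta_\theta/(1+t\beta_\theta)\big)$.*

*More generally, any expansion (7) whose kernel $\kappa(\theta,\mathbf v,du)$ is a countable sum of finite measurable kernels gives a conjugate mixture, with*

$$\Lambda(d\theta,d\mathbf v,du)\propto D(\theta,\mathbf v,f_u)\,\kappa(\theta,\mathbf v,du)\,m_\theta(d\mathbf v)\,\pi(d\theta). \tag{15}$$

PROOF. For a kernel as in the last assertion, (5) and (6) give

$$e^{-\mu(f_u)}\kappa(\theta,\mathbf v,du)\,\mu^n(d\mathbf v)\,\mathcal G(d\mu|\alpha_\theta,\beta_\theta)=Q_{\theta,\mathbf v,f_u}(d\mu)\,D(\theta,\mathbf v,f_u)\,\kappa(\theta,\mathbf v,du)\,m_\theta(d\mathbf v). \tag{16}$$

Summing over $n$ and integrating proves (15).

The measure $\sigma(d\theta,d\mathbf v)=m_\theta(d\mathbf v)\pi(d\theta)$ is $\sigma$-finite on $\Theta\times\mathcal V^*$. For a Borel subset $B$ of this space with sections $B_\theta$, put

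$$G_B=\Big\{(\theta,\mu):\sum_n\mu^n(B_\theta\cap\mathcal V^n)>0\Big\}.$$

By (5), if $\sigma(B)=0$ then $G_B$ has prior probability zero.

Suppose first that $L$ is admissible for every $\theta$. The set $\{(\theta,\mathbf v):c_t<a\}$ is the projection of a Borel set, and is therefore universally measurable [Kechris (1995), Theorem 21.10]. Since $S_t$ is a finite sum, $d_t$ is universally measurable as well. It thus agrees with a Borel function outside a Borel $\sigma$-null set $B$. Substituting that function changes (13) only on $G_B$. Now (16) gives (i) and (ii).

Conversely, let the posterior be a conjugate mixture with mixing law $\Lambda$, and let $\Lambda_0$ be the marginal law of $(\theta,\mathbf v)$. Suppose $\sigma(B)=0$. Then $G_B$ is null for the prior, and hence for the posterior. On the other hand, if $(\theta,\mathbf v)\in B$, then $Q_{\theta,\mathbf v,f}$-almost every $\mu$ charges all the $v_i$, so that $(\theta,\mu)\in G_B$. It follows that $\Lambda_0(B)=0$.

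Thus $\Lambda_0$ has a finite density $g$ with respect to $\sigma$. Define

$$\kappa(\theta,\mathbf v,du)=\frac{g(\theta,\mathbf v)}{D(\theta,\mathbf v,f_u)}\,\Lambda(du\,|\,\theta,\mathbf v),$$

and let $\tilde L$ be the Borel function given by (7) with this kernel. By Theorem 1 it is admissible for every $\theta$. By (16) it is a density of the posterior with respect to the prior. A constant multiple of $\tilde L$ is therefore a version of $L$. □

REMARK 2. The likelihood (1) is itself an expansion, with $n=N$ and $\kappa=\prod_ik_{i,\theta}(v_i)\,\delta_\theta(du)$. For this choice (15) is Theorem 3 of James (2003). The coefficients $d_t$ do not involve the prior, which enters (14) only through the quantities already present in that theorem.

REMARK 3. Condition (A1) cannot be dropped. Let $\alpha$ be finite and nonzero, $\beta=1$, and $L(\mu)=1+I\{\|\mu\|\in K\}$, where $K\subset(1,2)$ is closed and nowhere dense with positive Lebesgue measure. Then (A2) holds. The variable $\|\mu\|$ has a positive density and is independent of $\mu/\|\mu\|$, so any version agrees with $L$ almost everywhere on some ray. Lower semicontinuity would force the version to be at most one on that entire ray, which is impossible. Section 7 shows that (A2) cannot be dropped either.

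4.2 *Dirichlet process priors.* Let $\mathcal P=\{P\in\mathcal M:\|P\|=1\}$. Given $\theta$, let $P$ have the Dirichlet process law $\mathcal D(\cdot|\alpha_\theta)$, with $\alpha_\theta$ finite and nonzero. Let $L(P,\theta)$ be a Borel likelihood with positive, finite prior mean.

COROLLARY 1. *The posterior is a mixture over $(\theta,\mathbf v)$ of the laws $\mathcal D(\cdot|\alpha_\theta+\sum_i\delta_{v_i})$ if and only if $L$ has a version satisfying (A1) and (A2) on $\mathcal P$ for every $\theta$.*

PROOF. Extend such a version to $\mathcal M$ by $L(\mu)=L(\mu/\|\mu\|)$ and $L(0)=0$. This preserves (A1). In (A2) on $\mathcal P$ one may take $n\geq1$, and then $\|\nu\|^{-n}\ge e^{-n\|\nu\|}$ gives (A2) on $\mathcal M$. Evaluating (13) on $\mathcal P$ gives

$$L(P)=\sum_{n\geq0}\int a_n\,dP^n,\qquad a_n\ge0, \tag{17}$$

with $a_n=\sum_te^{-t}t^nd_t/n!$. Both directions now follow as in Theorem 2, with no exposure variable and with (5) replaced by the identity of Lo (1984),

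$$P^n(d\mathbf v)\,\mathcal D(dP|\alpha_\theta)=\mathcal D\Big(dP\,\Big|\,\alpha_\theta+\sum_i\delta_{v_i}\Big)\frac{m_\theta(d\mathbf v)}{\prod_{j=0}^{n-1}(\alpha_\theta(\mathcal V)+j)}. \qquad\square$$

## 5. Partition Representations

Suppose now that, given $\theta$, $\mu$ is a completely random measure with no drift or fixed atoms, and with Lévy intensity $\rho_\theta(ds|v)\alpha_\theta(dv)$. Assume that this intensity integrates $\min(1,s)$, and that $\alpha_\theta$ is nonatomic and finite on bounded sets.

Encode $\mathbf v$ by the partition $\mathbf p$ of $\{1,\dots,n\}$ induced by its ties, with cell sizes $e_l$ and distinct values $v_l^*$. On the set of vectors with partition $\mathbf p$, put

$$m_\theta(d\mathbf v)=\prod_l\alpha_\theta(dv_l^*),\qquad D(\theta,\mathbf v,f)=E_\theta(f)\prod_l\int s^{e_l}e^{-sf(v_l^*)}\rho_\theta(ds|v_l^*),$$

where $E_\theta$ is now the Laplace functional of this prior. When $0<D<\infty$, let $Q_{\theta,\mathbf v,f}$ be the law of

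$$\mu_f+\sum_lJ_l\delta_{v_l^*}.$$

Here the summands are independent, $\mu_f$ has Lévy intensity $e^{-sf(v)}\rho_\theta(ds|v)\alpha_\theta(dv)$, and $J_l$ has law proportional to $s^{e_l}e^{-sf(v_l^*)}\rho_\theta(ds|v_l^*)$. These are the posterior components obtained for (1) by James (2005).

THEOREM 3. *With these definitions of $m_\theta$, $D$ and $Q$, Theorem 2 holds for the completely random prior, with $\mu$ drawn from $Q_{\theta,\mathbf v,t}$ in step (ii).*

PROOF. Let $\Gamma_{\theta,\mathbf v}$ be the image of the product of the prior and $\prod_l s_l^{e_l}\rho_\theta(ds_l|v_l^*)$ under the map $(\mu,(s_l))\mapsto\mu+\sum_ls_l\delta_{v_l^*}$. Propositions 2.2 and 2.1 of James (2005) give (5) and (6), respectively, for this prior. For constant $t>0$, $D(\theta,\mathbf v,t)$ is finite $\sigma$-almost everywhere, and vectors with $D=0$ receive no weight. Each $Q_{\theta,\mathbf v,f}$ gives atoms at all the $v_i$. The proof of Theorem 2 used no other property of the prior. □

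In Theorem 4 of James (2003) the distinct values are also independent given $\mathbf p$ and $\theta$. This need not hold under (14), because $d_t$ need not factorize. Independence can be recovered under a stronger semicontinuity assumption, by the subtraction argument of Keane and O'Brien (1994).

THEOREM 4. *Fix $\theta$. Let $L=L_0H$, where $L_0$ has the form (1) and $H\ge\delta>0$. Suppose that $H$ is lower semicontinuous for the topology generated by $\mu\mapsto\mu(g_j)$, $j\ge1$, for some bounded Borel functions $g_j\ge0$. Then $L$ is a countable sum of likelihoods of the form (1). In particular, given the index of the summand and the partition, the distinct latent values are independent.*

PROOF. Map $\mu$ to $y(\mu)=(e^{-\mu(g_j)})_j$ in the compact cube $[0,1]^{\mathbb N}$, equipped with a compatible metric. The functions

$$H_r(y)=\inf_\nu\big\{\min(H(\nu),r\delta)+r\operatorname{dist}(y,y(\nu))\big\},\qquad r\geq1,$$

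are continuous and at least $\delta$, and $H_r(y(\mu))\uparrow H(\mu)$ by semicontinuity. Taking successive differences of $(1-2^{-r})H_r$, starting from zero, writes $H$ as a sum of strictly positive continuous functions on the cube.

If $G$ is one of these functions, some Bernstein polynomial in finitely many coordinates, with nonnegative coefficients, lies between $G/3$ and $2G/3$. Subtract it and repeat. The remainders tend uniformly to zero. Thus $H$ is a nonnegative series of finite products of factors $e^{-\mu(g_j)}$ and

$$1-e^{-\mu(g_j)}=e^{-\mu(g_j)}\sum_{n\ge1}\frac{\mu(g_j)^n}{n!}.$$

Multiplying out gives the required sum. For each summand and partition, (15) factorizes over the cells. □

## 6. The Number of Latent Points

In the mixture derived from (17), the probability of $n$ latent points given $P$ is $\int a_n\,dP^n/L(P)$. This section determines when that probability can be made geometrically small, with constants that do not depend on $\mathcal V$.

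A *finite simplex* is the set of probabilities carried by a given finite subset of $\mathcal V$. Let $q$ be a function of finitely supported probabilities that is a polynomial of degree at most $n$ on each finite simplex. For $m\ge n$, homogenization gives a symmetric function $q^{[m]}$ on $\mathcal V^m$ with $q(P)=\int q^{[m]}dP^m$. It is unique, and hence consistent across simplices, by the polarization formula

$$m!\,q^{[m]}(\mathbf v)=\sum_{\emptyset\ne I\subset\{1,\dots,m\}}(-1)^{m-|I|}\,|I|^m\,q\Big(\frac1{|I|}\sum_{i\in I}\delta_{v_i}\Big). \tag{18}$$

By uniqueness, for $m'\geq m$ the function $q^{[m']}$ is the average of $q^{[m]}$ over subsamples of size $m$.

LEMMA 4. *For each $\epsilon>0$ there is an integer $K$, depending only on $\epsilon$, such that*

$$\sup|q^{[m]}|\le e^{\epsilon n}\sup|q|\qquad\text{whenever } n\geq1 \text{ and } m\ge Kn.$$

PROOF. Fix $v_1,\dots,v_m$. For $\mathbf i\in\{1,\dots,m\}^n$ let $e_l$ count the occurrences of $l$ in $\mathbf i$, and put

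$$F(b)=\sum_{\mathbf i}q^{[n]}(v_{i_1},\dots,v_{i_n})\prod_{l=1}^m\prod_{j=0}^{e_l-1}(1+jb).$$

This is a polynomial in $b$ of degree at most $n$. For $b>0$ let $W$ be Dirichlet with $m$ parameters equal to $1/b$. The formula for Dirichlet moments gives

$$F(b)=\mathbb E\,q\Big(\sum_lW_l\delta_{v_l}\Big)\prod_{j=0}^{n-1}(m+jb).$$

Hence $|F|\le(m+nB)^n\sup|q|$ on $[0,B]$, for any $B>0$.

At $b=-1$ only vectors $\mathbf i$ with distinct entries contribute, so

$$F(-1)=q^{[m]}(\mathbf v)\prod_{j=0}^{n-1}(m-j).$$

A real polynomial of degree at most $n$ that is bounded by one on $[-1,1]$ is bounded outside that interval by the modulus of the Chebyshev polynomial $T_n$. Therefore $|F(-1)|\le T_n(1+2/B)\max_{[0,B]}|F|$. Also $T_n(1+2/B)\le e^{2n/\sqrt B}$, since $\cosh x\geq1+x^2/2$. For $m\ge Kn$ and $K\geq2$ it follows that

$$|q^{[m]}(\mathbf v)|\le e^{2n/\sqrt B}\Big(\frac{K+B}{K-1}\Big)^n\sup|q|.$$

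Choose $B$ large, and then $K$ large. □

THEOREM 5. *Let $L$ be a bounded Borel function on $\mathcal P$, continuous in total variation, with $L\ge\delta>0$. The following are equivalent.*

(i) *There is a representation (17) with Borel coefficients and $\sup_P\int a_n\,dP^n\le Cr^n$, for some $C<\infty$ and $0<r<1$.*

(ii) *$L$ is infinitely differentiable on each closed finite simplex, and there are $M,R>0$ such that*

$$\Big|\frac{d^k}{dz^k}L((1-z)P+zP')\Big|\le M\,k!\,R^k$$

*for all finitely supported $P,P'$, all $z\in[0,1]$ and all $k\ge0$.*

*Under (ii) one can arrange that $0\le a_n\le Cr^n$, with $C$ and $r$ depending only on $\delta$, $M$ and $R$.*

PROOF. Assume (i). For a complex measure $P$ on a finite set, positivity of $a_n$ gives $|\int a_n\,dP^n|\le Cr^n\|P\|^n$. The series is therefore holomorphic on $\{\|P\|<r^{-1/2}\}$ and bounded there by $C/(1-r^{1/2})$. For probabilities $P,P'$ and complex $z$,

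$$\|(1-z)P+zP'\|\le1+2\operatorname{dist}(z,[0,1]).$$

Cauchy's estimates give (ii).

Assume (ii), and fix $v_0\in\mathcal V$. For finitely supported $P$, the function $g_P(z)=L((1-z)\delta_{v_0}+zP)$ extends holomorphically to

$$\Omega=\{z:\operatorname{dist}(z,[0,1])<1/(2R)\},$$

where it is bounded by $2M$. Let $\zeta$ map the unit disc conformally onto $\Omega$, with $\zeta(0)=0$ and $\zeta'(0)>0$. By symmetry $\zeta$ has real coefficients, and $w_0=\zeta^{-1}(1)\in(0,1)$.

Let $q_n(P)$ be $w_0^n$ times the $n$th Taylor coefficient of $g_P\circ\zeta$ at zero. Then

$$L(P)=\sum_{n\ge0}q_n(P),\qquad |q_n|\le2Mw_0^n.$$

Each $q_n(P)$ is a fixed linear combination of $g_P^{(k)}(0)$, $k\le n$. By smoothness at $\delta_{v_0}$, it is a polynomial of degree at most $n$ on every finite simplex. These derivatives are limits of finite differences of $L$, so (18) shows that each $q_n^{[m]}$ is Borel.

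Choose $\epsilon>0$ with $r_0=w_0e^\epsilon<1$, and take $K$ from Lemma 4. Choose $n_0\geq1$ with $\omega=\sum_{n>n_0}2Mr_0^n\le\delta/4$, and write

$$L=q+\sum_{n>n_0}(q_n+2Mr_0^n),\qquad q=\sum_{n\le n_0}q_n-\omega.$$

By Lemma 4, the term $q_n+2Mr_0^n$ has a kernel of order $Kn$ with values in $[0,4Mr_0^n]$.

The remaining polynomial satisfies $\delta/2\le q\le M$. We raise its degree until its coefficients are nonnegative, as in Pólya's theorem [see Powers and Reznick (2001)]. Put $m_0=Kn_0$, so that $|q^{[m_0]}|\le Me^{\epsilon n_0}$. For $m\geq m_0$, comparing samples of size $m_0$ drawn with and without replacement gives

$$\Big|q^{[m]}(\mathbf v)-q\Big(\frac1m\sum_i\delta_{v_i}\Big)\Big|\le\frac{m_0^2}{m}Me^{\epsilon n_0}.$$

Thus $0\le q^{[m]}\le 2M$ for an $m$ depending only on $\delta,M,R$.

Collecting terms gives (17) for finitely supported $P$, with $0\le a_n\le Cr^n$ and $r=r_0^{1/K}$. Both sides are continuous in total variation, so the identity holds on $\mathcal P$. □

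COROLLARY 2. *In the setting of section 4.2, let $L=\prod_{i=1}^N\ell_i(P,\theta)$. Suppose that the $\ell_i$ are Borel and satisfy the assumptions of Theorem 5 and condition (ii), with the same $\delta,M,R$ for all $i$ and $\theta$. Then the mixture in Corollary 1 can be chosen so that its number $n$ of latent points satisfies*

$$\Pr(n>C'N+x\mid\text{data})\le e^{-cx},\qquad x\ge0,$$

*where $C',c>0$ depend only on $\delta,M,R$.*

PROOF. The coefficients constructed above are jointly Borel in $\theta$. Multiply the $N$ series. Given $(P,\theta)$, the number $n$ is a sum of $N$ independent variables, each taking the value $j$ with probability at most $Cr^j/\delta$. Hence

$$\mathbb E(r^{-n/2}\mid\text{data})\le\Big(\frac{C}{\delta(1-r^{1/2})}\Big)^N,$$

and Markov's inequality applies. □

REMARK 4. The order $N$ is optimal. Take $\ell_i=1+P(B)$ with $0<\alpha(B)<\alpha(\mathcal V)$. The posterior of $x=P(B^c)$ is a beta density multiplied by $(2-x)^N$, so its mean is $O(1/N)$. In any mixture as in Corollary 1, Jensen's inequality bounds this mean below by $\alpha(B^c)/(\alpha(\mathcal V)+\mathbb En)$.

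REMARK 5. The bound of Corollary 2 also holds for a weighted gamma prior with $\alpha_\theta\neq0$ and likelihood $\prod_i\ell_i(\mu/\|\mu\|,\theta)$. One substitutes $\|\mu\|^{-n}=\int_0^\infty u^{n-1}e^{-u\|\mu\|}du/(n-1)!$ for $n\geq1$, as in James, Lijoi and Prünster (2009), and applies (16). For a general admissible likelihood no tail bound is asserted, nor is any bound on the cost of evaluating (9).

## 7. Posterior Analysis for the Cox Model with a Link Function

Return to (3) and (4), with $\theta=\eta$, and suppose that the likelihood has finite prior mean.

COROLLARY 3. *Let $k$ be bounded and Borel, of either sign. Let $\phi$ be continuous with*

$$ae^{-b|z|}\le\phi(z)\le b(1+|z|)$$

*for some $a,b>0$. For any finite collection of exact, right censored and interval censored observations, the posterior is the conjugate mixture of Theorem 2 under a weighted gamma prior, and that of Theorem 3 under a completely random prior as in section 5. If every $k(x,\cdot)$ is continuous, Theorem 4 applies for each $\eta$.*

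PROOF. Fix $\eta$. By dominated convergence, every factor in (4) is continuous in total variation. There are constants $c,C>0$ such that, up to the last observation time,

$$\lambda_i(x)\ge ce^{-C\|\mu\|},\qquad \bar F_i(x)\ge ce^{-C\|\mu\|}.$$

Since $\bar F_i(A_i)-\bar F_i(B_i)=\int_{A_i}^{B_i}\lambda_i\bar F_i$, it follows that $L(\mu,\eta)\ge\varepsilon e^{-b'\|\mu\|}$ for some $\varepsilon,b'>0$. Thus $L$ is admissible, with $n=0$ in (A2).

If the kernels are continuous, then $H=e^{b'\|\mu\|}L$ is weakly continuous and at least $\varepsilon$. The weak topology is generated by countably many bounded nonnegative functions, so Theorem 4 applies with $L_0=e^{-b'\|\mu\|}$. □

The corollary covers $\phi(z)=\log(1+e^z)$ and the logistic link. The same proof covers every positive power of the likelihood that has finite prior mean.

REMARK 6. Some restriction on the growth of $\phi$ is necessary. Let $\phi(z)=e^z$, let $k$ be bounded with $k\ge k_0>0$, and take a weighted gamma prior with $\alpha_\theta\ne0$. Suppose that at least one exact or right censored time is positive. For fixed $\eta$,

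$$L(\mu,\eta)\le C\exp\{C\|\mu\|-ce^{k_0\|\mu\|}\},$$

so the posterior of $\|\mu\|$ given $\eta$ has exponential moments of all orders. Under each law (2), however, $\mathbb Ee^{a\|\mu\|}=\infty$ for all sufficiently large $a$, and the same is then true of any mixture of such laws. The posterior is therefore not a conjugate mixture, although the likelihood is positive and continuous.

## References

ANTONIANO-VILLALOBOS, I. and WALKER, S.G. (2013). Bayesian nonparametric inference for the power likelihood. *J. Comput. Graph. Statist.* **22**, 801-813.

BRODERICK, T., WILSON, A.C. and JORDAN, M.I. (2018). Posteriors, conjugacy, and exponential families for completely random measures. *Bernoulli* **24**, 3181-3221.

CAMERLENGHI, F., LIJOI, A. and PRÜNSTER, I. (2021). Survival analysis via hierarchically dependent mixture hazards. *Ann. Statist.* **49**, 863-884.

DALAL, S.R. and HALL, G.J. (1980). On approximating parametric Bayes models by nonparametric Bayes models. *Ann. Statist.* **8**, 664-672.

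DEL SOLE, C., LIJOI, A. and PRÜNSTER, I. (2026). Principled estimation and prediction with competing risks: a Bayesian nonparametric approach. arXiv:2604.26559.

HO, M.-W. (2006). A Bayes method for a monotone hazard rate via S-paths. *Ann. Statist.* **34**, 820-836.

JAMES, L.F. (2003). Bayesian calculus for gamma processes with applications to semiparametric intensity models. *Sankhyā* **65**, 179-206.

JAMES, L.F. (2005). Bayesian Poisson process partition calculus with an application to Bayesian Lévy moving averages. *Ann. Statist.* **33**, 1771-1799.

JAMES, L.F., LIJOI, A. and PRÜNSTER, I. (2009). Posterior analysis for normalized random measures with independent increments. *Scand. J. Statist.* **36**, 76-97.

KEANE, M.S. and O'BRIEN, G.L. (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* **4**, 213-219.

KECHRIS, A.S. (1995). *Classical Descriptive Set Theory.* Springer-Verlag, New York.

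ŁATUSZYŃSKI, K., KOSMIDIS, I., PAPASPILIOPOULOS, O. and ROBERTS, G.O. (2011). Simulating events of unknown probabilities via reverse time martingales. *Random Structures Algorithms* **38**, 441-452.

LO, A.Y. (1984). On a class of Bayesian nonparametric estimates: I. Density estimates. *Ann. Statist.* **12**, 351-357.

LO, A.Y. and WENG, C.S. (1989). On a class of Bayesian nonparametric estimates: II. Hazard rate estimates. *Ann. Inst. Statist. Math.* **41**, 227-245.

NACU, Ş. and PERES, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.* **15**, 93-115.

PAES LEME, R. and SCHNEIDER, J. (2023). Multiparameter Bernoulli factories. *Ann. Appl. Probab.* **33**, 3987-4007.

POWERS, V. and REZNICK, B. (2001). A new bound for Pólya's theorem with applications to polynomials positive on polyhedra. *J. Pure Appl. Algebra* **164**, 221-229.
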